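\documentclass[pra,aps]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\MAX}{\mathrm{MAX}}

\begin{document}

\title{The best degree-driven covering heuristic on the configuration
model, and its exact dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Many heuristics for covering or dismantling a random graph remove one
vertex at a time, knowing only the current degrees and the edges
already removed. We show that in the configuration model, for every
finite degree sequence and for hypergraphs as well as graphs, removing
a vertex of maximal degree is exactly the best such rule. After any
given number of steps, what it leaves can be coupled to be, up to
isomorphism, a subgraph of what any competitor leaves. It is therefore
optimal for all monotone objectives at once. Optimality persists when
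all rules are combined with core peeling and, for the size of a vertex
cover, with leaf removal. We solve the dynamics of the plain rule on
uniform hypergraphs for every limiting degree distribution of finite
positive mean. For graphs this gives the optimal threshold of adaptive
degree-based attacks, at which the giant component vanishes linearly.
Finally, we show that Weigt's conjectured large-connectivity formula
for selection weights $d^\alpha$ on Erd\H{o}s--R\'enyi graphs fails
for every positive $\alpha\neq1$.
\end{abstract}

\maketitle


\section{Introduction}\label{sec:intro}

A covering problem asks for a small set of vertices whose removal
destroys some structure in a graph: all edges, all cycles, or all
large components. These problems are NP-hard, so large instances are
treated heuristically. The most familiar heuristic removes a vertex of
maximal degree, updates the degrees, and repeats. It is the greedy
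algorithm for vertex cover and hitting set \cite{Jo,Lo} and the
recalculated-degree attack of network science \cite{Ho}. Run inside
the core of the graph, it is the decycling algorithm CoreHD
\cite{ZZZ}. We call it MAX.

Weigt \cite{We} embedded this rule in a family of heuristics which
select a vertex of current degree $d$ with an arbitrary weight $w_d$,
and described their action on random graphs by rate equations. For the
algorithms which cover the selected vertex, he solved the equations
when $w_d$ is linear. For $w_d=d^\alpha$ he used an approximation. It
indicated that the covers improve with $\alpha$, and it led him to
conjecture that the uncovered fraction behaves as
\begin{equation}\label{eq:conj}
  \frac{2\alpha}{c+2\alpha}
\end{equation}
for large average degree $c$.

Three questions arise from that work. Which selection rule is best?
Can its dynamics be solved? Is (\ref{eq:conj}) correct? The first is
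not answered by noting that MAX removes the most edges in one step,
because each choice changes the degrees available later. There is also
no evident reason why different objectives, or different budgets,
should share an optimal rule.

We answer the three questions as follows.
\begin{itemize}
\item In the configuration model, the hypergraph left by MAX is
  stochastically a subgraph of the one left by any rule which sees
  only the degrees and the removed edges (Theorem \ref{thm:dom}). This
  is our main result. It holds at finite size, with no error term and
  no assumption on the degrees. It includes CoreHD, and it has a
  counterpart for leaf removal (Theorem \ref{thm:leaf}).
\item For a fixed edge size and any limiting degree distribution of
  finite positive mean, the trajectory of MAX without peeling is given
  by an explicit recursion (Theorem \ref{thm:fluid}). Together with
  the main result, this determines the smallest giant component that a
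  degree-driven attack can achieve with a given budget (Theorem
  \ref{thm:attack}).
\item On Erd\H{o}s--R\'enyi graphs, (\ref{eq:conj}) is too large for
  every $\alpha>1$ and too small for every $0<\alpha<1$, by a factor
  which stays away from one as $c\to\infty$ (Theorem \ref{thm:power}).
\end{itemize}

Section \ref{sec:model} fixes the model and reviews earlier work.
Section \ref{sec:opt} proves optimality. The dynamics of MAX is solved
in section \ref{sec:dynamics} and applied to the giant component in
section \ref{sec:attack}. Power-law weights are the subject of section
\ref{sec:power}, and leaf removal that of section \ref{sec:leaf}. Open
directions are collected at the end.


\section{Model and algorithms}\label{sec:model}

\subsection{Covers, cores and monotone objectives}

A hypergraph $H$ consists of $N$ vertices and a collection of labelled
edges, each a tuple of vertices. Repetitions are allowed, and the
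degree of a vertex is its number of occurrences. A graph is a
hypergraph whose edges have size two. To {\it cover} a vertex $v$
means to erase all edges containing it. The result is written $H-v$,
and we keep $v$ in it as an isolated vertex. A vertex cover, or
hitting set, is a set of vertices whose covering leaves no edge.

Fix an integer $\ell\geq1$. {\it Peeling} erases the edges at a vertex
of degree between $1$ and $\ell-1$, for as long as such a vertex
exists. It ends with the {\it $\ell$-core} $C(H)$, the largest
collection of edges in which every degree is zero or at least $\ell$.
Hence $H'\subseteq H$ implies $C(H')\subseteq C(H)$. For $\ell=1$
there is no peeling. For $\ell=2$, a graph has an empty core exactly
when it is a forest.

We write $H'\preceq H$ if $H'$ arises from $H$ by erasing edges and
renaming vertices. A real function $f$ is {\it monotone} if
$H'\preceq H$ implies $f(H')\leq f(H)$. Examples are the number or the
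total non-negative weight of the edges, the size of the largest
component, and the spectral radius of a graph.

\subsection{Random graphs and hypergraphs with given degrees}
\label{sec:random}

A {\it shape} $s$ specifies the degrees $d_v$, and the labels and
sizes of the edges, the two totals being equal. Give vertex $v$ a set
of $d_v$ {\it points}, and give each edge as many {\it slots} as its
size. The {\it configuration model} of shape $s$ is obtained from a
uniformly random bijection between points and slots. We write $s(H)$
for the shape of $H$. The following standard property is used
throughout.

\begin{quote}
(E) Suppose that we repeatedly name a remaining point, and then reveal
and erase the edge containing it. Suppose that the choice of points,
and the decision to stop, use only the shape, the edges revealed so
far, and independent randomness. Then, given everything revealed, the
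remainder is a configuration model of its current shape.
\end{quote}

Indeed, the bijections which produce a given record are exactly those
extending its revealed part.

A configuration graph conditioned to be simple is a uniform simple
graph with the given degrees. If the number $M$ of edges tends to
infinity and $\sum_v d_v^2=O(M)$, the conditioning event has
probability bounded away from zero \cite{Ja}. Statements holding with
high probability (w.h.p.), and bounds in probability ($O_P$, $o_P$),
then carry over to simple graphs. By conditioning on the degrees they
also carry over to the Erd\H{o}s--R\'enyi graph $G_{N,c/N}$.

\subsection{Degree-driven heuristics}

All algorithms in sections \ref{sec:opt}--\ref{sec:power} have the
form
\begin{equation}\label{eq:process}
  H_0=C(H),\qquad H_j=C(H_{j-1}-v_j),
\end{equation}
with peeling done in some fixed order. A rule $A$ for choosing the
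$v_j$ is {\it degree-driven} if $v_j$ depends only on the initial
shape, on all edges erased so far with their points, and on
independent randomness. Such a rule knows all present and past
degrees. It may use unlimited computation, and it may be tailored to
the objective and to the number of steps available. It may also waste
a step on an isolated vertex. By (E), given the past, $H_j$ is a
configuration model.

MAX denotes any degree-driven rule for which $v_j$ always has maximal
degree in $H_{j-1}$. For $\ell=1$ it is the greedy covering algorithm,
and for graphs with $\ell\geq2$ it is CoreHD. The depth-zero
algorithms of \cite{We} are degree-driven rules with $\ell=1$, for
every choice of weights.

\subsection{Earlier results}

Attacks which use only the initial degrees are well understood
\cite{Ca,Co}. Van der Hofstad and Pandey \cite{HP} proved that, among
these static attacks, removing the largest degrees minimizes the
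limiting giant component. This is the closest predecessor of Theorem
\ref{thm:dom} known to us. It concerns non-adaptive rules, the giant
component only, and the limit $N\to\infty$. For maximum coverage in a
different random model, Balkanski, Chatzitheodorou and Sentenac
\cite{BCS} showed that greedy does at least as well in expectation as
a fixed set. The idea of optimizing over a whole class of myopic
heuristics appears in the work of Achlioptas and Sorkin on random
3-satisfiability \cite{AS}.

The differential equation method \cite{Wo} can follow a greedy
algorithm through its successive phases when the degrees are bounded.
Such equations, mostly evaluated numerically, have been used for
greedy covering \cite{Bl,TMH} and for CoreHD \cite{SPZ}. The adaptive
degree attack is described in \cite{Bal} as hard to analyse, and its
critical behaviour has been studied by simulation \cite{KKG}.

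Our time variable, in which degrees evolve as a death process, follows
Janson and Luczak \cite{JL1}. The recursion (\ref{eq:Y}) below is a
discrete analogue of the obstacle problem which arises in the inverse
first-passage problem for Brownian motion, see \cite{EJ}.


\section{Optimality of maximal-degree selection}\label{sec:opt}

\begin{theorem}\label{thm:dom}
Consider the configuration model of an arbitrary shape, and let
$\ell\geq1$ and $j\geq0$. For every degree-driven rule $A$ and every
monotone $f$,
\begin{equation}\label{eq:dom}
  \E f(H_j^{\MAX})\leq \E f(H_j^{A}).
\end{equation}
Equivalently, the two hypergraphs can be coupled so that
$H_j^{\MAX}\preceq H_j^A$ with probability one.
\end{theorem}

Take for $f$ the indicator that an edge remains. Then the number of
steps MAX needs to erase everything is stochastically smallest among
degree-driven rules. This applies to the size of the greedy vertex
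cover or hitting set ($\ell=1$), to the decycling set found by CoreHD
($\ell=2$), and to the destruction of any higher core.

To prove the theorem, fix $f$ and define
\begin{equation}
  V_j(s)=\min_A \E f(H_j^A),
\end{equation}
where $H$ is a configuration model of shape $s$. The minimum exists,
since every rule is a mixture of finitely many deterministic ones. The
value $V_j(s)$ is unchanged when vertices are renamed. For a set $P$
of points, let $H\setminus P$ be the result of erasing all edges which
contain a point of $P$.

\begin{lemma}\label{lem:erase}
For every shape $s$ and every fixed set $P$ of points,
$\E V_j(s(H\setminus P))\leq V_j(s)$.
\end{lemma}

\begin{proof}
Let $A$ be optimal for $s$. Put $H'=H\setminus P$ and condition on the
set $Z$ of erased edges. By (E), $H'$ is a configuration model. Let
$A'$ be the rule on $H'$ which covers the same vertices
$v_1,v_2,\dots$ as $A$ does on $H=H'\cup Z$. Monotonicity of the core
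gives $H'_i\subseteq H_i$ for all $i$.

We check that, for fixed $Z$, the rule $A'$ is degree-driven. After
$i$ steps it knows $Z$ and the edges erased from $H'$, that is, all
edges of $H$ outside $H'_i$. These include all edges outside $H_i$.
So $A'$ can replay the run of $A$ up to $H_i$: whenever that run names
a point, the edge containing it is already known. Hence $A'$ can
compute $v_{i+1}$. It follows that
\[
  V_j(s(H'))\leq \E[f(H'_j)\mid Z]\leq \E[f(H_j)\mid Z],
\]
and we average over $Z$.
\end{proof}

\begin{lemma}\label{lem:swap}
If $d_a\geq d_b$, then $\E V_j(s(H-a))\leq \E V_j(s(H-b))$.
\end{lemma}

\begin{proof}
Let $a\neq b$, and let $B$ be the set of points of $b$. Split the
points of $a$ into sets $P_1$ and $P_2$ with $|P_1|=|B|$, and compare
\[
  H-a=H\setminus(P_1\cup P_2)
  \qquad\text{and}\qquad
  (H-b)\setminus P_2=H\setminus(B\cup P_2).
\]
In the first hypergraph $a$ is isolated, and $b$ carries what is left
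of $B$. In the second $b$ is isolated, and $a$ carries what is left of
$P_1$. Exchanging the points of $P_1$ with those of $B$ preserves the
uniform bijection. The two hypergraphs therefore have the same law,
once the names $a$ and $b$ are interchanged. Thus
\[
  \E V_j(s(H-a))=\E V_j\bigl(s((H-b)\setminus P_2)\bigr).
\]
Given the edges at $b$, the hypergraph $H-b$ is a configuration model.
Applying Lemma \ref{lem:erase} to it, with the surviving points of
$P_2$, bounds the right-hand side by $\E V_j(s(H-b))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dom}]
We show by induction on $j$ that every version of MAX attains $V_j(s)$
for all $s$. For $j=0$ there is no choice to make. For $j\geq1$,
condition on the initial peeling, which is the same for all rules.
Then $H_0$ is a configuration model. Suppose a rule first covers $v$.
By (E), given the erased edges, its continuation is a degree-driven
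rule on the configuration model $H_0-v$. Its expected cost is
therefore at least $\E V_{j-1}(s(H_0-v))$. By induction, equality
holds if the continuation is MAX. By Lemma \ref{lem:swap}, this
quantity is minimized by every $v$ of maximal degree. This proves
(\ref{eq:dom}).

The last assertion is Strassen's theorem \cite{St}: two laws on a
finite partially ordered set admit an ordered coupling if and only if
the means of all monotone functions are ordered. We apply it to
hypergraphs up to renaming of the vertices.
\end{proof}

The coupling may depend on $j$, and it does not run the two rules on
the same input. So there is no conflict with the well-known individual
graphs on which greedy covering does badly.


\section{Solution of the rate equations}\label{sec:dynamics}

\subsection{The limiting trajectory}

From now on $\ell=1$. Let all $M$ edges have the same size $r\geq2$,
and put $\beta=1/(r-1)$. Let $(p_d)$ be a distribution of mean
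$c\in(0,\infty)$. We assume that the initial numbers $N_d$ of vertices
of degree $d$ satisfy
\begin{equation}\label{eq:ass}
  \epsilon_N:=\sum_{d\geq0}(d+1)\left|\frac{N_d}{N}-p_d\right|
  \longrightarrow0 .
\end{equation}
No higher moment is needed. For $G_{N,c/N}$ the law $(p_d)$ is
Poissonian, and the means and variances of the $N_d$ give
$\epsilon_N=O_P(N^{-1/2})$.

The edges at a covered vertex are erased one at a time. We measure
time by saying that a fraction $e^{-(1+\beta)t}$ of the edges is left
at time $t$. Let $X(t)$ be the number of covered vertices, and let
$N_d(t)$ be the number of uncovered vertices of current degree $d$.

Put $F(k)=c^{-1}\sum_{d\leq k}d\,p_d$, and consider the system
\begin{equation}\label{eq:Y}
  Y_k(t)=\min\left\{e^{-\beta t},\
  e^{-kt}F(k)+\int_0^t k\,e^{-k(t-u)}\,Y_{k+1}(u)\,du\right\},
  \qquad k\geq1 .
\end{equation}
With $Y_0=0$, define
\begin{equation}\label{eq:n}
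  n_d(t)=\frac{c\,e^{-t}}{d}\,[Y_d(t)-Y_{d-1}(t)]\quad(d\geq1),
  \qquad n_0(t)=p_0+\int_0^t n_1(u)\,du .
\end{equation}
Let $t_k=\inf\{t: Y_{k-1}(t)=e^{-\beta t}\}$, so that $t_1=\infty$. We
shall see that $t_k$ is the time at which the degrees $k$ and above
are used up. For $t>0$ set $K(t)=\max\{k:t_k>t\}$. Finally, writing
$z_+=\max(z,0)$, let
\begin{equation}\label{eq:x}
  x(t)=\frac cr\sum_{k\geq2}
  \frac{\bigl(e^{-(1+\beta)t_k}-e^{-(1+\beta)t}\bigr)_+}{k(k-1)} .
\end{equation}

\begin{theorem}\label{thm:fluid}
The system (\ref{eq:Y}) has a unique solution with values in $[0,1]$.
Under (\ref{eq:ass}), for fixed $d$ and uniformly for $t$ in a compact
subset of $(0,\infty)$, MAX satisfies
\[
  \frac{N_d(t)}N=n_d(t)+O_P(\epsilon_N+N^{-1/2}),\qquad
  \frac{X(t)}N=x(t)+O_P(\epsilon_N+N^{-1/2}).
\]
The final cover has $(x(\infty)+o_P(1))N$ vertices. If $p_d=0$ for
$d>\Delta$, then $t_k=0$ for $k>\Delta$, and
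$t_\Delta,t_{\Delta-1},\dots,t_2$ are determined in turn by
\begin{equation}\label{eq:tri}
  \beta\sum_{k=m}^{\Delta}\binom{k-2}{m-2}
  \int_0^{t_k}e^{(m-1-\beta)u}\,du
  =\frac mc\sum_d\binom dm p_d,\qquad 2\leq m\leq\Delta .
\end{equation}
\end{theorem}

Each equation in (\ref{eq:tri}) contains one new unknown and is solved
by elementary functions. By Theorem \ref{thm:dom}, $x(\infty)$ is also
the smallest limiting cover density of any degree-driven rule. The
proof occupies the next three subsections.

\subsection{Stability of the recursion}

Let $R_t$ be the Yule process, which jumps from $k$ to $k+1$ at rate
$k$, and let $\Prob_k$ refer to $R_0=k$. The variable $R_t$ is
negative binomial, so all its moments are finite. Suppose that
uniformly bounded functions $h_k\geq0$ on $[0,T]$ satisfy
\begin{equation}\label{eq:pert}
  h_k(t)\leq \eta_k+\theta e^{-kt}
  +\int_0^t k\,e^{-k(t-u)}h_{k+1}(u)\,du
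\end{equation}
with $\eta_k,\theta\geq0$. We iterate this inequality. The
coefficients of $\eta_j$ and $\theta$ at level $j$ are
$\Prob_k(R_t\geq j)$ and $\Prob_k(R_t=j)$, and the remainder after
level $n$ is $O(\Prob_k(R_t>n))$. Hence
\begin{equation}\label{eq:stab}
  \sup_{t\leq T}h_k(t)\leq\theta+\sum_{j\geq k}\eta_j\,
  \Prob_k(R_T\geq j).
\end{equation}

Applied to the difference of two solutions of (\ref{eq:Y}), this gives
uniqueness. It also shows that changing $F$ by at most $\theta$
changes every $Y_k$ by at most $\theta$. An unbounded degree
distribution can thus be truncated with a known error.

For existence, set $Y_k=e^{-\beta t}$ for $k\geq n$ and solve
(\ref{eq:Y}) downwards. The resulting functions decrease with $n$, and
their limit solves (\ref{eq:Y}). The equation shows that each $Y_k$ is
locally Lipschitz.

\subsection{Graph reduction dynamics}

Fix $T$. Implied constants may depend on $T$, $r$ and $(p_d)$, but not
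on $k$. Let $S=rM$, and let $F_N(k)$ be the initial fraction of points
on vertices of degree at most $k$. By (\ref{eq:ass}),
$\sup_k|F_N(k)-F(k)|=O(\epsilon_N)$ and $S/N=c+O(\epsilon_N)$.

When a vertex is selected, its remaining points become {\it active}.
One erasure removes an active point together with $r-1$ points drawn
uniformly, without replacement, from all other remaining points. A new
vertex is selected when no active point is left.

Let $U_k$ count the remaining points on uncovered vertices of degree
at most $k$. It is recorded at time zero and after each erasure,
before any new selection. Put $y_k(t)=e^tU_k(t)/S$, so that
\[
  0\leq y_k(t)\leq e^{-\beta t}+O(1/N).
\]
Let $\tau_k$ be the first time at which no point is active and all
degrees are at most $k$. Until then, MAX selects no vertex counted in
$U_k$.

Removing a point lowers $U_k$ by one if the point is counted in $U_k$.
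It raises $U_k$ by $k$ if the point lies on an uncovered vertex of
degree $k+1$. Otherwise it has no effect. Before $\tau_k$, an erasure
made with $S'$ points remaining therefore changes $U_k$ by $O(k)$,
with conditional mean
\[
  \frac{r-1}{S'}\,\bigl[k(U_{k+1}-U_k)-U_k\bigr]+O(k^2/N).
\]
The same erasure advances time by $(r-1)/S'+O(N^{-2})$. Summation
gives
\begin{equation}\label{eq:free}
  y_k(t)=F_N(k)+\int_0^t k\,[y_{k+1}(u)-y_k(u)]\,du+\xi_k(t),
  \qquad t\leq\min(\tau_k,T).
\end{equation}
Here $\xi_k$ is the sum of an error $O(k^2/N)$ and a martingale with
$O(N)$ increments of size $O(k/N)$. By Doob's inequality,
$\|\xi_k\|=\sup_t|\xi_k(t)|$ has mean $O(k^2N^{-1/2})$.

Define
\[
  g_k(t)=e^{-kt}F_N(k)+\int_0^t k\,e^{-k(t-u)}y_{k+1}(u)\,du .
\]
Solving the linear equation (\ref{eq:free}) shows that
$|y_k-g_k|\leq2\|\xi_k\|$ up to time $\tau_k$.

From time $\tau_k$ on, at most $k$ points are active and all other
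points are counted in $U_k$. Both $y_k$ and $y_{k+1}$ then equal
$e^{-\beta t}+O(k/N)$. Moreover, $g_k(t)$ is a weighted average of
$g_k(\tau_k)$ and of the values of $y_{k+1}$ on $[\tau_k,t]$. It is
therefore at least $e^{-\beta t}-2\|\xi_k\|-O(k/N)$.

In both ranges of $t$ we obtain
\[
  \bigl|y_k(t)-\min\{e^{-\beta t},g_k(t)\}\bigr|
  \leq \eta_k:=2\|\xi_k\|+O(k/N).
\]
So $h_k=|y_k-Y_k|$ obeys (\ref{eq:pert}) with $\theta=O(\epsilon_N)$.
Since $R_T$ has a finite third moment, (\ref{eq:stab}) yields, for
each fixed $k$,
\[
  \sup_{t\leq T}|y_k(t)-Y_k(t)|=O_P(\epsilon_N+N^{-1/2}).
\]
As $dN_d(t)=U_d(t)-U_{d-1}(t)$, this proves the claim for $N_d(t)$
with $d\geq1$. The count $N_0$ increases by one exactly when a point
counted in $U_1$ is removed. The same martingale estimate gives
$N_0(t)=N_0+\int_0^tN_1(u)\,du+O_P(N^{1/2})$, which is the claim for
$d=0$.

\subsection{The phases and the cardinality of the cover}
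\label{sec:phases}

Three properties of the random process pass to the limit.
\begin{itemize}
\item We have $Y_k\leq Y_{k+1}$, so $t_k$ is non-increasing in $k$.
\item The number of points on uncovered vertices of degree at least
  $k$ never increases, and by (\ref{eq:ass}) only $o(N)$ points are
  active at any time. So $e^{-t}(e^{-\beta t}-Y_{k-1})$ is
  non-increasing, and $Y_{k-1}(t)=e^{-\beta t}$ for all $t\geq t_k$.
\item Each erasure up to $\tau_k$ uses a point of a vertex whose
  initial degree exceeds $k$. There are only $(1-F_N(k))S$ such
  points. Hence for every $t>0$ there is a $k$ with $\tau_k\leq t$ for
  all large $N$. In particular $t_k\to0$, and $K(t)$ is finite.
\end{itemize}

On the interval $(t_{K+1},t_K)$ we thus have
$\dot Y_k=k(Y_{k+1}-Y_k)$ for $k<K$, and $Y_k=e^{-\beta t}$ for
$k\geq K$. By (\ref{eq:n}), $n_d=0$ for $d>K$, and
\begin{equation}\label{eq:rate}
  \dot n_d=(d+1)n_{d+1}-d\,n_d
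  -\delta_{d,K(t)}\,\frac{c\beta\,e^{-(1+\beta)t}}{K(t)} .
\end{equation}
Since $1/K=\sum_{k>K}1/(k(k-1))$ and $\beta/(1+\beta)=1/r$, the
function (\ref{eq:x}) satisfies
\begin{equation}\label{eq:xdot}
  x(0)=0,\qquad \dot x(t)=\frac{c\beta\,e^{-(1+\beta)t}}{K(t)} .
\end{equation}

By the third property, the sum in $X(t)=N-\sum_dN_d(t)$ has boundedly
many terms when $t$ is bounded away from zero. So $X(t)/N$ equals
$1-\sum_dn_d(t)$ up to the stated error. By (\ref{eq:rate}), this
function has derivative $\dot x$. It tends to zero with $t$, because
each covered vertex erases at least one edge. It therefore equals
$x(t)$. After time $T$ at most $Me^{-(1+\beta)T}+1$ further vertices
are covered, and letting $T\to\infty$ gives the size of the final
cover.

It remains to find the phase times. Equation (\ref{eq:rate}) decouples
in the binomial moments $b_m(t)=e^{mt}\sum_d\binom dm n_d(t)$. For
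$m\geq1$,
\begin{equation}\label{eq:b}
  \dot b_m=-e^{mt}\binom{K(t)}m\dot x
  =-\frac{c\beta}m\binom{K(t)-1}{m-1}e^{(m-1-\beta)t}.
\end{equation}
Let $m\geq2$. Since $b_m\geq0$ and $m-1-\beta\geq0$, the time $t_m$ is
finite, and $b_m$ vanishes from $t_m$ on. For bounded degrees,
integrate (\ref{eq:b}) over $(0,t_m)$ and use
$\binom{K-1}{m-1}=\sum_{k=m}^K\binom{k-2}{m-2}$. The result is
(\ref{eq:tri}), and Theorem \ref{thm:fluid} is proved.


\section{The optimal attack on the giant component}\label{sec:attack}

We now take $r=2$, so that $\beta=1$. For $t>0$ define the polynomial
\begin{equation}\label{eq:Gamma}
  \Gamma_t(\rho)=\int_t^\infty
  \left[1-\bigl(1-\rho\,e^{u-t}\bigr)^{K(u)}\right]
  \frac{c\,e^{-2u}}{K(u)}\,du .
\end{equation}
Let $\rho(t)$ be the largest root in $[0,1]$ of
$\Gamma_t'(\rho)=(1-\rho)\,c\,e^{-2t}$, and put
$G(t)=\Gamma_t(\rho(t))$.

\begin{theorem}\label{thm:attack}
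Consider configuration graphs satisfying (\ref{eq:ass}), and assume
$\sum_d d(d-1)p_d>c$, where the sum may be infinite.

(a) Fix $t>0$. After $\lfloor x(t)N\rfloor$ steps of MAX, the largest
component has $(G(t)+o_P(1))N$ vertices. After the same number of
steps of any degree-driven rule with $\ell=1$, it has at least
$(G(t)-o_P(1))N$ vertices.

(b) There is a unique $t_*>0$ such that
\begin{equation}\label{eq:crit}
  \sum_{k\geq2}(t_k-t_*)_+=1,
\end{equation}
and $G(t)>0$ if and only if $t<t_*$. The optimal threshold is thus
$x_*=x(t_*)$. As $t\uparrow t_*$, the ratio $G(t)/(x_*-x(t))$ has a
finite positive limit.

(c) If $\epsilon_N=O(N^{-1/3})$, then after $x_*N+O(N^{2/3})$ steps of
MAX the size of the largest component is of order $N^{2/3}$ in
probability.

All three statements hold for uniform simple graphs if in addition
$\sum_vd_v^2=O(N)$, and for $G_{N,c/N}$ with $c>1$.
\end{theorem}

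We use two published results. Both concern configuration graphs on $n$
vertices with uniformly bounded degrees, whose degree distribution
tends to some $(q_d)$ with $q_1>0$. Write
$\nu_n=\sum_vd_v(d_v-1)/\sum_vd_v$.
\begin{itemize}
\item[(i)] The fraction of vertices in the largest component tends in
  probability to $\sum_dq_d[1-(1-\rho)^d]$. Here $\rho$ is the largest
  root in $[0,1]$ of
  $\sum_ddq_d(1-\rho)^{d-1}=(1-\rho)\sum_ddq_d$. It is positive if and
  only if $\lim\nu_n>1$ \cite{JL2}.
\item[(ii)] If $n^{1/3}(\nu_n-1)$ has a finite limit, then the size of
  the largest component, divided by $n^{2/3}$, converges in law to an
  almost surely positive and finite variable \cite{DHLS}.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:attack}]
We have $b_1(t)=ce^{-t}$, so $b_m(\infty)=0$ for every $m\geq1$.
Integrating (\ref{eq:b}) backwards gives
\[
  b_m(t)=\int_t^\infty e^{mu}\binom{K(u)}m\dot x(u)\,du .
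\]
The binomial theorem, and the case $m=2$, now give
\begin{equation}\label{eq:nu}
  \sum_dn_d(t)[1-(1-\rho)^d]=\Gamma_t(\rho),\qquad
  \nu(t):=\frac{\sum_dd(d-1)n_d(t)}{\sum_dd\,n_d(t)}
  =\sum_{k\geq2}(t_k-t)_+ .
\end{equation}
Also $n_1(t)>0$ for $t>0$. Indeed, $F(k)>0$ for some $k$, and
positivity of $Y_k$ propagates downwards in (\ref{eq:Y}).

By (\ref{eq:xdot}), $\dot x$ is bounded away from zero near $t$. By
Theorem \ref{thm:fluid}, step $\lfloor x(t)N\rfloor$ is therefore
completed at time $t+o_P(1)$. Given the past, the uncovered vertices
then form a configuration graph. Its degrees are bounded, and its
degree counts are $(n_d(t)+o_P(1))N$. The first part of (a) follows
from (i) and (\ref{eq:nu}). The second part follows from Theorem
\ref{thm:dom}, since the size of the largest component is monotone.

By (\ref{eq:nu}), $\nu$ is continuous on $(0,\infty)$ and decreases
strictly until it reaches zero. Fatou's lemma gives $\nu(0+)>1$. This
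proves the first assertion of (b).

For the second, let $\nu_2=\sum_dd(d-1)(d-2)n_d/\sum_dd\,n_d$,
evaluated at $t_*$. It is positive, because $\nu(t_*)=1$ and
$n_1(t_*)>0$. At $t_*$ the only root is $\rho=0$, so $\rho(t)\to0$ as
$t\uparrow t_*$. Expanding the root equation to second order gives
$\rho(t)\sim2(\nu(t)-1)/\nu_2$. With $K_*=K(t_*-)$, we have
$\nu(t)-1=(K_*-1)(t_*-t)$ for $t$ slightly below $t_*$. Combining this
with $G(t)\sim ce^{-2t}\rho(t)$ and (\ref{eq:xdot}), we find
\[
  G(t)\sim\frac{2K_*(K_*-1)}{\nu_2}\,\bigl(x_*-x(t)\bigr).
\]

In case (c), Theorem \ref{thm:fluid} places the step in question at
time $t_*+O_P(N^{-1/3})$. The degree densities are then
$n_d(t_*)+O_P(N^{-1/3})$, so $n^{1/3}(\nu_n-1)$ is bounded in
probability. Condition on the remaining degrees and apply (ii) along
subsequences. The extension to simple graphs follows from section
\ref{sec:random}.
\end{proof}

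For random 3-regular graphs, (\ref{eq:tri}) gives $t_3=\ln2$ and
$t_2=2-\ln2$. Then $t_*=1/2$, and
\[
  x_*=\frac{1-e^{-1}}2\approx0.3161,\qquad
  x(\infty)=\frac9{16}+3e^{-4}\approx0.6174 .
\]
For 4-regular graphs, $t_4=\frac12\ln3$, $t_3=\ln(6-2\sqrt3)$ and
$t_2=3-t_3-t_4$. Then $t_*=1-\frac14\ln3$, and
\[
  x_*=\frac59-\frac{2e^{-2}}{\sqrt3}\approx0.3993 .
\]
Static degree attacks need the fractions $1/2$ and $2/3$,
respectively. With full knowledge of the graph, $(1/4+o(1))N$ removals
suffice in the cubic case, since that many leave a forest \cite{BWZ}.
Theorem \ref{thm:attack} shows that no degree-driven rule without
peeling can narrow the gap between $1/4$ and $(1-e^{-1})/2$.


\section{Depth-zero algorithms with power-law selection weights}
\label{sec:power}

We turn to the conjecture (\ref{eq:conj}). The algorithm covers a
vertex chosen with probability proportional to $w_d=d^\alpha$, where
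$d$ is its current degree, until no edge is left. Let $I_\alpha$ be
the number of vertices which remain uncovered. For $\alpha=1$, formula
(\ref{eq:conj}) is the exact solution found in \cite{We}.

\begin{theorem}\label{thm:power}
For every $\alpha>0$ with $\alpha\neq1$ there is a $\delta>0$ such
that, for every fixed $c\geq1$, w.h.p.\ on $G_{N,c/N}$,
\[
  \frac{I_\alpha}N\leq(1-\delta)\,\frac{2\alpha}{c+2\alpha}
  \quad\text{if }\alpha>1,\qquad
  \frac{I_\alpha}N\geq(1+\delta)\,\frac{2\alpha}{c+2\alpha}
  \quad\text{if }\alpha<1 .
\]
\end{theorem}

The degree distribution does not stay Poissonian. The proof shows that
it always deviates from the Poissonian form in a definite direction.

\subsection{Passing to the rate equations}

By section \ref{sec:random}, we may work with configuration graphs
whose degree distribution converges, with all moments, to the
Poissonian $(p_d)$ of mean $c$. In this section $x$ is the number of
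steps divided by $N$, and $N_d$ counts the uncovered vertices of
current degree $d$. Degrees only decrease, so every tail sum
$\sum_{d>L}d^mN_d$ with $m\geq0$ is bounded by its initial value.

Suppose that at least $\varepsilon N$ edges remain. The
Cauchy--Schwarz inequality then gives $\Omega(N)$ non-isolated
vertices, so $\sum_dw_dN_d=\Omega(N)$. Hence the degree of the
selected vertex has bounded conditional moments. The increment of
$N_d$ therefore has bounded conditional variance. Its conditional mean
is, up to $O(1/N)$, the right-hand side of Weigt's equation
\begin{equation}\label{eq:W}
  \frac{dn_d}{dx}=-\frac{w_dn_d}{\sum_kw_kn_k}
  +\frac{\sum_kk\,w_kn_k}{\sum_kw_kn_k}\;
  \frac{(d+1)n_{d+1}-d\,n_d}{\sum_kk\,n_k},
\end{equation}
evaluated at $n_k=N_k/N$. By Doob's inequality the martingale terms
are $o_P(N)$.

Take any sequence of runs along which these terms are $o(N)$ for every
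$d$ and $\varepsilon$. By the Arzel\`a--Ascoli theorem and the tail
bounds, a subsequence converges to a solution of (\ref{eq:W}). This
solution starts from $(p_d)$, its tail sums are at most those of
$(p_d)$, and it exists up to the point $x_f$ at which $\sum_dd\,n_d$
reaches zero. Every step erases an edge, so $I_\alpha/N\to1-x_f$ along
the subsequence. It thus suffices to bound $1-x_f$ for every such
solution; uniqueness is not needed.

\subsection{A conserved convexity}

\begin{lemma}\label{lem:lc}
For $x<x_f$ the sequence $a_d=d!\,n_d(x)$ is positive. It is
log-concave if $\alpha>1$, and log-convex if $\alpha<1$.
\end{lemma}

\begin{proof}
A change of time turns (\ref{eq:W}) into
\[
  \dot n_d=(d+1)n_{d+1}-d\,n_d-\gamma(t)\,w_dn_d,
\]
with $\gamma$ continuous and positive. Let $D_t$ count the survivors
in a Poissonian population of mean $c$ whose members die independently
at rate one. Then
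\begin{equation}\label{eq:FK}
  n_d(t)=\E\left[\mathbf 1_{\{D_t=d\}}
  \exp\Bigl(-\int_0^t\gamma(u)\,w_{D_u}\,du\Bigr)\right].
\end{equation}
To see this, note that both sides solve the same linear system with
the same initial values. Their difference $z_d$ satisfies
$\sum_{d\leq L}|z_d(t)|\leq(L+1)\int_0^t|z_{L+1}(u)|\,du$, which tends
to zero as $L\to\infty$ by the tail bounds. In particular $n_d>0$.

Replace the integral in (\ref{eq:FK}) by Riemann sums. By bounded
convergence, $(a_d)$ is a limit of sequences obtained from $e^{-c}c^d$
by finitely many operations of the two kinds
\[
  a_d\mapsto e^{-\theta w_d}a_d\quad(\theta>0),\qquad
  a_d\mapsto q^d\sum_{j\geq0}\frac{(1-q)^j}{j!}\,a_{d+j}
  \quad(0<q<1).
\]
The initial sequence is both log-concave and log-convex. The first
operation preserves log-concavity if $w$ is convex, and log-convexity
if $w$ is concave. The second preserves log-concavity because
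convolutions of log-concave sequences are log-concave. It preserves
log-convexity because sums of log-convex sequences are log-convex.
\end{proof}

\subsection{The uncovered fraction}

\begin{proof}[Proof of Theorem \ref{thm:power}]
Let $D$ have the law $n_d/(1-x)$, with mean $\mu$. Let $\hat D\geq1$
be the degree of the selected vertex, whose law is proportional to
$w_dn_d$, and write $\E\hat D=\mu+g$. Since $w$ is increasing,
$g\geq0$. Summing (\ref{eq:W}) against $d$ gives
\[
  (1-x)\,\frac{d\mu}{dx}=-(\mu+2g)\leq-1 .
\]
Hence $\mu$ decreases strictly, and $1-x\geq e^{-c}$. As $(1-x)\mu$
vanishes at $x_f$, so does $\mu$. Regarding $g$ as a function of
$\mu$, we obtain
\begin{equation}\label{eq:int}
  \ln(1-x_f)=-\int_0^c\frac{d\mu}{\mu+2g}.
\end{equation}
The constant value $g=\alpha$ would give exactly (\ref{eq:conj}).

Let $\alpha>1$. By Lemma \ref{lem:lc}, the ratio
$\phi(d)=(d+1)n_{d+1}/n_d$ is non-increasing, and $\E\phi(D)=\mu$.
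Chebyshev's association inequality yields
\[
  \E[D\,w_{D-1}]=\E[\phi(D)\,w_D]\leq\mu\,\E w_D ,
\]
where the term $D=0$ on the left is zero. Therefore
\[
  g\leq\frac{\E[D(w_D-w_{D-1})]}{\E w_D}
  =\E\Bigl[\hat D\bigl(1-(1-1/\hat D)^\alpha\bigr)\Bigr].
\]
For $\alpha<1$ the ratio $\phi$ is non-decreasing, and these
inequalities are reversed.

The function $z^{-2}[(1-z)^\alpha-1+\alpha z]$ extends continuously to
$[0,1]$ and has the strict sign of $\alpha-1$ there. Let $\eta>0$ be
the minimum of its absolute value. Its value at $z=1$ shows that
$\eta\leq|\alpha-1|$. By Jensen's inequality,
$\E[1/\hat D]\geq1/(\mu+g)$, and so
\[
  g\leq\alpha-\frac{\eta}{\mu+g}\quad(\alpha>1),\qquad
  g\geq\alpha+\frac{\eta}{\mu+g}\quad(\alpha<1).
\]

Thus $g-\alpha$ has a fixed sign. Now let $\mu\leq1$. If $\alpha>1$,
then $g\leq\alpha-\eta/(1+\alpha)$. If $\alpha<1$, then either
$g\geq1$ or $\mu+g\leq2$, and in both cases $g\geq\alpha+\eta/2$. For
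$c\geq1$, the integral in (\ref{eq:int}) therefore exceeds its value
at $g=\alpha$ when $\alpha>1$, and falls short of it when $\alpha<1$.
The difference is at least a positive constant depending only on
$\alpha$. This proves the theorem.
\end{proof}

The proof also locates the failure of the conjecture. Formula
(\ref{eq:conj}) comes from an expansion for large current degree. But
every run ends with a stage in which the average degree is of order
one, and this stage multiplies the uncovered fraction by a constant
which the expansion does not capture.


\section{Including the leaf removal procedure}\label{sec:leaf}

For vertex covers of graphs it is natural to allow a second kind of
step \cite{KS,BG}. A {\it leaf step} selects a vertex of degree one
and covers its neighbour. A rule may now take, at each stage, either a
leaf step or a {\it direct step}, which covers a vertex of its choice.
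As before, it knows only the degrees and the erased edges. Both kinds
of step add one vertex to the cover, and both comply with (E).

\begin{theorem}\label{thm:leaf}
Consider a configuration graph with an arbitrary degree sequence.
Among all such rules, the size of the final vertex cover is
stochastically minimized by taking a leaf step whenever one is
possible, and covering a vertex of maximal degree otherwise.
\end{theorem}

\begin{proof}
Let $V_j(s)$ be the minimal probability that an edge is left after $j$
steps. The simulation in Lemma \ref{lem:erase} extends to leaf steps.
Suppose that $A$ takes a leaf step at a vertex $u$ of $H_i$. If the
edge at $u$ belongs to $Z$, then $A'$ knows its other endpoint and
covers that vertex directly. Otherwise $u$ is a leaf of $H'_i$ with
the same edge, and $A'$ takes the same leaf step. Lemmas
\ref{lem:erase} and \ref{lem:swap} therefore remain true. So the best
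direct step is always at a vertex of maximal degree.

It remains to show that a leaf step at any leaf $v$ is an optimal
first step. Take this step, and let $v'$ be the neighbour it covers.
Let $A$ be optimal for $H$ and $j$ steps. Simulate $A$ on $H-v'$ as
above, with $Z$ the set of edges at $v'$, but skip every step of $A$
which covers $v$ or $v'$. These steps erase nothing in $H-v'$. They
can be recognized in advance, because a leaf step covering $v$ or $v'$
runs along an edge of $Z$.

If $A$ covers all of $H$ in $j$ steps, then it covers the edge
$\{v,v'\}$, so at least one step is skipped. The simulation then
covers $H-v'$ in at most $j-1$ steps. The leaf step is thus optimal,
and induction on $j$ finishes the proof as in Theorem \ref{thm:dom}.
\end{proof}

The class in Theorem \ref{thm:leaf} contains all depth-zero
algorithms, pure leaf removal, and every adaptive mixture of the two.
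It does not contain the depth-one algorithms of \cite{We} which
uncover vertices of degree two or more.


\section{Summary and outlook}\label{sec:conclusion}

On the configuration model, the search for the best degree-driven
covering rule has a single answer. No choice of weights, memory or
planning improves on selecting a vertex of maximal degree, for any
budget and any monotone objective. The reason is a symmetry of the
model: covering a vertex of larger degree has the same law as covering
one of smaller degree and then erasing some further edges for free.
Since the dynamics of the plain rule can be solved, the best cover
density and the best attack threshold in its class are now known
exactly. For power-law weights, a conserved convexity shows that the
formula conjectured in \cite{We} holds only at $\alpha=1$.

Several questions are not settled here.
\begin{itemize}
\item The exchange of points in Lemma \ref{lem:swap} can create loops
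  and multiple edges. For simple graphs we have therefore obtained
  only asymptotic statements, and we do not know whether exact
  domination holds for them.
\item Theorems \ref{thm:dom} and \ref{thm:leaf} identify the optimal
  rules with peeling and with leaf removal. It would be useful to have
  analogues of (\ref{eq:Y}) and (\ref{eq:tri}) for these processes.
\item Rules which see the degrees of neighbours can outperform CoreHD
  \cite{SPZ}. Property (E) fails for them, and it is unclear whether
  one such rule is best for all monotone objectives.
\end{itemize}


\begin{thebibliography}{99}
\bibitem{Jo} D.S. Johnson, J. Comput. Syst. Sci. {\bf 9}, 256 (1974).
\bibitem{Lo} L. Lov\'asz, Discrete Math. {\bf 13}, 383 (1975).
\bibitem{Ho} P. Holme, B.J. Kim, C.N. Yoon, and S.K. Han,
  Phys. Rev. E {\bf 65}, 056109 (2002).
\bibitem{ZZZ} L. Zdeborov\'a, P. Zhang, and H.-J. Zhou, Sci. Rep.
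  {\bf 6}, 37954 (2016).
\bibitem{We} M. Weigt, {\it Dynamics of heuristic optimization
  algorithms on random graphs}, cond-mat/0203281 (2002).
\bibitem{Ja} S. Janson, Combin. Probab. Comput. {\bf 18}, 205 (2009).
\bibitem{Ca} D.S. Callaway, M.E.J. Newman, S.H. Strogatz, and
  D.J. Watts, Phys. Rev. Lett. {\bf 85}, 5468 (2000).
\bibitem{Co} R. Cohen, K. Erez, D. ben-Avraham, and S. Havlin,
  Phys. Rev. Lett. {\bf 86}, 3682 (2001).
\bibitem{HP} R. van der Hofstad and M. Pandey, {\it Connectivity of
  random graphs after centrality-based vertex removal},
  arXiv:2303.16596.
\bibitem{BCS} E. Balkanski, J. Chatzitheodorou, and F. Sentenac,
  {\it On the average-case performance of greedy for maximum
  coverage}, arXiv:2604.24884.
\bibitem{AS} D. Achlioptas and G.B. Sorkin, in {\it Proc. 41st IEEE
  Symposium on Foundations of Computer Science}, 590 (2000).
\bibitem{Wo} N.C. Wormald, Ann. Appl. Probab. {\bf 5}, 1217 (1995).
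\bibitem{Bl} J. Blot, W. Fernandez de la Vega, V.Th. Paschos, and
  R. Saad, Theor. Comput. Sci. {\bf 147}, 267 (1995).
\bibitem{TMH} S. Takabe, T. Maehara, and K. Hukushima, Phys. Rev. E
  {\bf 97}, 022138 (2018).
\bibitem{SPZ} C. Schmidt, H.D. Pfister, and L. Zdeborov\'a, {\it On
  minimal sets to destroy the $k$-core in random networks},
  arXiv:1806.03134.
\bibitem{Bal} N. Balashov et al., {\it Optimal shattering of complex
  networks}, arXiv:1912.04044.
\bibitem{KKG} J.-H. Kim, S.-J. Kim, and K.-I. Goh, Chaos {\bf 30},
  073131 (2020).
\bibitem{JL1} S. Janson and M.J. Luczak, Random Struct. Alg.
  {\bf 30}, 50 (2007).
\bibitem{EJ} E. Ekstr\"om and S. Janson, {\it The inverse
  first-passage problem and optimal stopping}, arXiv:1508.07827.
\bibitem{St} V. Strassen, Ann. Math. Statist. {\bf 36}, 423 (1965).
\bibitem{JL2} S. Janson and M.J. Luczak, Random Struct. Alg.
  {\bf 34}, 197 (2009).
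\bibitem{DHLS} S. Dhara, R. van der Hofstad, J.S.H. van Leeuwaarden,
  and S. Sen, Electron. J. Probab. {\bf 22}, no. 16 (2017).
\bibitem{BWZ} S. Bau, N.C. Wormald, and S. Zhou, Random Struct. Alg.
  {\bf 21}, 397 (2002).
\bibitem{KS} R.M. Karp and M. Sipser, in {\it Proc. 22nd IEEE
  Symposium on Foundations of Computer Science}, 364 (1981).
\bibitem{BG} M. Bauer and O. Golinelli, Eur. Phys. J. B {\bf 24}, 339
  (2001).
\end{thebibliography}
\end{document}
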